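# Arbitrary Dynamics and the Sharp Range of Contraction of the MAVE Algorithm at Small Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Near the true parameter of a single-index model, one iteration of the MAVE algorithm halves the error. We study how far this extends, for the Gaussian kernel, normal errors, a smooth nonconstant link of at most exponential growth, and bandwidths that are small but at least $n^{-1/4}$.

Globally, almost any behaviour occurs. Given a measurable map of the set of directions into itself, we construct a finite normal mixture design, arbitrarily close to the standard normal, under which the iteration approximates that map off a set of small measure, with probability tending to one. The model is correctly specified, and the population criterion barely changes in $C^2$. Thus the algorithm can cycle forever from most starting values, even in a linear model whose criterion has no spurious local minimum.

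Locally, let the ratio of the design density to the normal density be bounded above and below and Hölder of order $s\in(0,1)$. The halving then holds uniformly within distance $o(h^{1-s})$ of the truth, up to an additive $o(h)$. At a large constant times $h^{1-s}$, a design in this class, depending on $n$, can replace the factor $1/2$ by any real number other than 1.

*Key words and phrases:* Bandwidth; Counterexample; Initial estimator; MAVE method; Normal mixture; Single-index model.

## 1 Introduction

The single-index model

$$Y=g(\theta_0^\top X)+\varepsilon,\qquad X\in\mathbb R^p,\quad p\ge2,\quad|\theta_0|=1,\tag{1}$$

has an unknown link $g$ and an unknown direction $\theta_0$. Semiparametric least squares (Ichimura, 1993; Härdle, Hall and Ichimura, 1993) estimates $\theta_0$ by solving a nonconvex problem. The minimum average variance estimation (MAVE) method of Xia, Tong, Li and Zhu (2002) instead alternates between two weighted linear regressions.

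Xia, Härdle and Linton (2009), henceforth XHL, show in their Theorem 3.1 that each iteration roughly halves the error. They assume that the starting value is within $n^{-\alpha}$ of $\theta_0$, that the current bandwidth $h$ tends to zero, and that the current error is $o(h^2)$. We ask how much of the requirement on the starting value can be removed. Three lines of work bear on this question.

(1) *Local theory.* The analyses of Xia (2006) and XHL start from a consistent estimator. Andresen (2014) also needs an accurate initial guess for a related alternating scheme. These results do not describe the iteration elsewhere.

(2) *Shape of the criterion.* For normal covariates the population criterion has no spurious local minimum; see Bietti, Bruna, Sanford and Song (2022). For a known link, Zweig, Pillaud-Vivien and Bruna (2023) extend guarantees for stochastic gradient descent to some non-normal designs. Since both MAVE steps are exact minimizations, one might expect MAVE to converge whenever the criterion has such a shape.

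(3) *Examples for other algorithms.* Non-convergence is known for coordinate descent (Powell, 1973), the symmetric tensor power method (Kofidis and Regalia, 2002) and the Gauss–Newton method (Mascarenhas, 2014). There the objective is chosen to defeat the method. We know of no such example for MAVE in a correctly specified model.

Under conditions (A1)–(A3) below, and for small bandwidths $h\ge n^{-1/4}$, we obtain four results.

(i) For normal mixture designs we find the large-sample limit of one iteration. It contains a term that is negligible near $\theta_0$ but can reverse the step elsewhere.

(ii) By an arbitrarily small change of the design, the iteration can be made to follow any continuous map that satisfies one transversality condition. The link stays fixed and the criterion hardly moves. The form of this statement is borrowed from results on excess demand functions (Debreu, 1974), although the proof is unrelated.

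(iii) Consequently the algorithm can be led from most starting values to any chosen wrong direction, or around any chosen cycle.

(iv) Over a Hölder class of designs of order $s<1$, the exponent 2 in the condition $|\theta-\theta_0|=o(h^2)$ can be lowered to $1-s$, and no further. Our additive remainder is cruder than that of XHL.

Section 2 describes the algorithm and Section 3 states the results. Section 4 evaluates an example. Sections 5 and 6 contain the proofs.

## 2 The MAVE method

Let $(X_i,Y_i)$, $i\le n$, be independent observations from (1). For a unit vector $\theta$, write $U=\theta^\top X$, $\Pi=I-\theta\theta^\top$ and $Z=\Pi X$. Let $K_h=K(\cdot/h)/h$, and let $\hat E_j$ denote the sample average with weights proportional to $K_h(U_i-U_j)$. For a trimming function $\rho_n$, put $\hat\rho_j=\rho_n\{n^{-1}\sum_iK_h(U_i-U_j)\}$.

*Step 1.* For each $j$, let $(\hat a_j,\hat d_j)$ minimize $\hat E_j\{Y-a-d(U-U_j)\}^2$.

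*Step 2.* Let $b\in\mathbb R^p$ minimize $\sum_j\hat\rho_j\hat E_j\{Y-\hat a_j-\hat d_jb^\top(X-X_j)\}^2$.

*Step 3.* Replace $\theta$ by $\hat T_h(\theta)=b/|b|$, update the bandwidth, and repeat.

This is the algorithm of XHL, with the weights normalized as in their Lemma 5.3. They divide the bandwidth by $\sqrt2$ at each iteration until it reaches a final value.

Since $\hat T_h(-\theta)=-\hat T_h(\theta)$, the iteration acts on the set $\mathbb P$ of lines through the origin. We call these lines directions and write $[b]$ for the direction of $b$. We give $\mathbb P$ the angular distance and the uniform probability measure. A cap is a closed ball in $\mathbb P$.

To solve Step 2, write $V=(U-U_j)/h$ and define

$$\begin{gathered}\hat d_j=\frac{\widehat{\rm Cov}_j(V,Y)}{h\,\widehat{\rm Var}_jV},\qquad\hat\zeta_j=\widehat{\rm Cov}_j(Z,Y)-h\hat d_j\widehat{\rm Cov}_j(Z,V),\qquad\hat v_j=\hat E_jV^2,\\ \hat m_j=h^{-1}\hat E_jV(Z-Z_j),\qquad\hat\Lambda_j=\tfrac12\hat E_j(Z-Z_j)(Z-Z_j)^\top.\end{gathered}\tag{2}$$

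Set

$$(S_n,W_n,D_n,M_n)=n^{-1}\sum_j\hat\rho_j\,(\hat d_j\hat\zeta_j,\ \hat d_j^2\hat\Lambda_j,\ \hat d_j^2\hat v_j,\ \hat d_j^2\hat m_j).$$

Write $b=(1+\gamma)\theta+\Delta_n$ with $\Delta_n\perp\theta$. The residuals of Step 1 are orthogonal to $1$ and $V$. The normal equations are therefore $\gamma D_n+M_n^\top\Delta_n=0$ and $\gamma h^2M_n+2W_n\Delta_n=S_n$. Hence

$$b=\Big(1-\frac{M_n^\top\Delta_n}{D_n}\Big)\theta+\Delta_n,\qquad\Delta_n=\Big(2W_n-\frac{h^2M_nM_n^\top}{D_n}\Big)^+S_n,\tag{3}$$

where $^+$ is the Moore–Penrose inverse. The iteration is well defined if $D_n>0$ and the last matrix has rank $p-1$. In that case $b\ne0$.

## 3 Main Results

We assume the following throughout.

**(A1)** [Link] The function $g$ is nonconstant and twice continuously differentiable, and $|g(u)|+|g'(u)|+|g''(u)|\le Ce^{C|u|}$.

**(A2)** [Errors] The error $\varepsilon$ is centred normal and independent of $X$.

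**(A3)** [Kernel and trimming] The kernel $K$ is the standard normal density $\varphi$. The function $\rho_n$ is continuous with values in $[0,1]$. It is 0 below $c_0n^{-\varsigma}$ and 1 above $2c_0n^{-\varsigma}$, where $c_0>0$ and $0<\varsigma\le1/20$.

Condition (A1) covers the linear link and all the links in the simulations of XHL. Those simulations also use (A2) and (A3).

A *normal mixture* means a finite mixture of nondegenerate normal laws. Such a design satisfies their condition (C2). Its conditional moments are as smooth as the link allows, but they are bounded only on bounded sets, whereas their (C3) asks for global bounds. The same is true of the normal design in their simulations.

Let $f_\theta$ be the density of $U$. Conditionally on $U=u$, define

$$g_\theta(u)=E(Y|u),\quad\mu_\theta(u)=E(Z|u),\quad\Omega_\theta(u)={\rm Var}(Z|u),\quad\zeta_\theta(u)={\rm Cov}(Z,Y|u).$$

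Apart from the error variance, the population criterion is $Q(\theta)=E\{g(\theta_0^\top X)-g_\theta(U)\}^2$. With all functions evaluated at $U$, put

$$S=E(g_\theta'\zeta_\theta),\qquad W=E(g_\theta'^2\Omega_\theta),\qquad D=E(g_\theta'^2),\qquad M=E(g_\theta'^2\mu_\theta').$$

For a normal mixture, $\Omega_\theta$ has rank $p-1$. So has $W$ wherever $D>0$, and there we define

$$T(\theta)=\big[(1-M^\top\Delta/D)\,\theta+\Delta\big],\qquad\Delta=\tfrac12W^+S.\tag{4}$$

**Theorem 3.1 (Limit of one iteration)** *Let the design be a normal mixture, and let $\mathcal K\subset\mathbb P$ be a compact set on which $D>0$. For every $\epsilon>0$ there is $h_0>0$ such that, with probability tending to one, all the maps $\hat T_h$ with $n^{-1/4}\le h\le h_0$ are defined and continuous on $\mathcal K$ and are within $\epsilon$ of $T$ there.*

We show below that $S=-\frac12\nabla Q$, so $\Delta$ is a descent direction. Near $\theta_0$ it is small, and the coefficient of $\theta$ in (4) is close to one. Elsewhere that coefficient depends on $M$, which is cubic in the slopes of conditional means. The criterion controls neither $M$ nor $W$, and this leads to our main result.

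**Theorem 3.2 (Arbitrary dynamics)** *Let $P_0$ be a normal mixture design with criterion $Q_0$. Let $\mathcal K\subset\mathbb P$ be compact, and let $F:\mathcal K\to\mathbb P$ be continuous with*

$$F(\theta)\not\perp\nabla Q_0(\theta)\quad\text{for all }\theta\in\mathcal K.\tag{5}$$

*For every $\epsilon>0$ there are a normal mixture design $P$ and a number $h_0>0$, neither depending on $n$, with the following properties. The design and its criterion $Q$ satisfy*

$$\int e^{|x|}\,d|P-P_0|<\epsilon,\qquad\|Q-Q_0\|_{C^2}<\epsilon.\tag{6}$$

*With probability tending to one, all the maps $\hat T_h$ with $n^{-1/4}\le h\le h_0$ are defined and continuous on $\mathcal K$ and are within $\epsilon$ of $F$ there.*

The $C^2$ norm is taken over the whole sphere. Condition (5) allows uphill and downhill steps alike.

**Corollary 3.3 (Failure of convergence)** *Let $P_0=N(0,I)$ and $\epsilon>0$. For each item below there are a normal mixture design satisfying (6) and a number $h_0>0$ such that the assertion holds with probability tending to one, simultaneously for all sequences of bandwidths in $[n^{-1/4},h_0]$.*

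*(a) Given a measurable $F:\mathbb P\to\mathbb P$, the iteration is within $\epsilon$ of $F$ on a fixed set of measure at least $1-\epsilon$.*

*(b) Given directions $a_1,\dots,a_N$ with $N\ge2$, not necessarily distinct, there is a fixed set of starting values of measure at least $1-\epsilon$ from which the iterates do not converge. From these starting values, the $k$th iterate is within $\epsilon$ of $a_k$ for every $k\ge1$, with indices read modulo $N$.*

*(c) Given $N$, there are $2N$ disjoint caps $B_{0,i},B_{1,i}$, $i\le N$, with the following property. For every sequence $i_0,i_1,\dots$ in $\{1,\dots,N\}$, some starting value has its $k$th iterate in $B_{k\bmod2,\,i_k}$ for all $k\ge0$.*

*If $g(u)=u$, the design can also be chosen so that $[\theta_0]$ is the only local minimizer of $Q$.*

Take $N=2$ and $a_1=a_2$ in (b). Successive iterates then agree to within $2\epsilon$, so a stopping rule with that tolerance reports convergence near an arbitrary prescribed direction. With $a_1\perp a_2$, the algorithm swings through nearly a right angle forever. Part (c) is chaos in the sense of symbolic dynamics.

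Some exceptional set is unavoidable for the limit map. A fixed point of $T$ is a stationary point of $Q$. By Brouwer's theorem, $T$ cannot map into itself a small cap that contains no stationary point.

These examples do not contradict the local theorem of XHL. They show that its condition on the starting value cannot be replaced by closeness of the design and criterion to those of the normal case. The mixtures have narrow components of very small mass, some far in the tails, and we give no numerical bound for $h_0$. The results cover schedules whose initial bandwidth tends to zero. They say nothing about a schedule that starts at a large bandwidth.

We next find how near $\theta_0$ the halving can fail. For $0<s\le1$ and $L>1$, let $\mathcal F_s$ be the class of designs whose density $\ell$ with respect to $N(0,I)$ satisfies

$$L^{-1}\le\ell\le L,\qquad|\ell(x)-\ell(x')|\le L|x-x'|^s.$$

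Put $\delta_n=n^{-2/5}h^{-1/2}$, so that $\delta_n/h\le n^{-1/40}$ for $h\ge n^{-1/4}$. In the next theorem, the unit vector $\hat T_h(\theta)$ is signed so that $\theta_0^\top\hat T_h(\theta)\ge0$.

**Theorem 3.4 (Range of contraction)**

*(a) Let $0<s\le1$ and $\epsilon_n\to0$. Uniformly over designs in $\mathcal F_s$, and simultaneously for all $n^{-1/4}\le h\le\epsilon_n$ and $|\theta-\theta_0|\le\epsilon_nh^{1-s}$,*

$$\hat T_h(\theta)-\theta_0=\tfrac12(\theta-\theta_0)+o_P(|\theta-\theta_0|)+O_P(h^2+\delta_n).$$

*(b) Let $0<s<1$, and let $\lambda\ne1$ be real. There is a constant $A$ with the following property. Whenever $n^{-1/4}\le h=h_n\to0$, $\theta=\theta_n\to\theta_0$ and $|\theta-\theta_0|\ge Ah^{1-s}$, there is a sequence of designs in $\mathcal F_s$ under which*

$$\hat T_h(\theta)-\theta_0=\lambda(\theta-\theta_0)+o_P(|\theta-\theta_0|).$$

For Lipschitz designs, therefore, no relation between the error and the bandwidth is needed. For $s<1$ and $h\propto n^{-1/5}$, the expansion in (a) holds uniformly for starting errors of order $n^{-\alpha}$ exactly when $\alpha>(1-s)/5$. For smaller $\alpha$, one iteration can make a consistent starting value worse by any prescribed factor.

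## 4 Numerical Results

We report exact limits, not simulations. The designs in Theorem 3.4(b) multiply the fitted slopes by $1+\chi$, where $\chi$ is a trigonometric polynomial of mean zero that oscillates on the scale of the bandwidth. Let $\beta_k$ be the mean of $(1+\chi)^k$ over a period. The proof shows that the error is multiplied by

$$\lambda=1-1/J,\qquad J=2\beta_2+1-\beta_3/\beta_2,\tag{7}$$

provided $J\ne0$. The choice $\chi=0$ gives the factor $1/2$ of XHL.

Now take $\chi(y)=(2/N)^{1/2}\sum_{k=1}^N\cos ky$. There are $3N(N-1)$ ordered triples of nonzero integers in $[-N,N]$ with sum zero. Hence

$$\beta_2=2,\qquad\beta_3=4+\frac{3(N-1)}{2\sqrt{2N}},\qquad J=3-\frac{3(N-1)}{4\sqrt{2N}}.\tag{8}$$

Table 1. Limiting factor by which one iteration multiplies the error.

| $N$ | 2 | 8 | 18 | 32 | 50 |
|---|---|---|---|---|---|
| $\lambda$ | $13/21$ | $11/27$ | $-1/7$ | $-29/3$ | $67/27$ |

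At $N=32$ the step overshoots, and at $N=50$ it points away from $\theta_0$. The values do not depend on the link or the dimension.

## 5 Proof of Theorems

The letters $c$ and $C$ denote positive constants. During the construction we allow mixtures of any finite total mass. The functionals $Q,S,W,D,M$ are homogeneous of degree one in the measure, so normalization does not affect $T$. We call $P'$ an *$\epsilon$-extension* of $P$ if $P'-P$ is a mixture, $\int e^{|x|}d(P'-P)<\epsilon$, and the two criteria differ by less than $\epsilon$ in $C^2$.

For $0\le h\le1$, let $f_{\theta,h}$ be the density of $U$ plus an independent $N(0,h^2)$ variable. Let $E_u$ be expectation given that this sum equals $u$. For $h>0$, this is the population law reweighted by $K_h(U-u)$. Replacing $\hat E_j$ by $E_{U_j}$ in (2) defines $d_j,\zeta_j,v_j,m_j,\Lambda_j$.

We write $O^*(a)$ for a term bounded by $Cae^{C|X_j|}$, and $o^*(a)$ for a term bounded by $o(1)ae^{C|X_j|}$. Their averages over $j$ are $O_P(a)$ and $o_P(a)$.

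**Lemma 5.1 (Mixtures)** *Fix the components of a normal mixture, and let its weights be nonnegative and not all zero. Let $\phi$ be a $C^2$ function that is bounded by $Ce^{C|x|}$ together with its first and second derivatives.*

*Then $E_u\phi(X)$, its first and second derivatives in $(\theta,u)$, and the first and second derivatives of $\log f_{\theta,h}(u)$ are continuous in $(\theta,u,h)$ and the weights. They are bounded by $Ce^{C|u|}$, uniformly in $\theta$, $h$ and the weights.*

*Moreover, $S,W,D,M$ are continuous, $Q$ is $C^2$, and $\nabla Q=-2S$. Adding a fixed component with weight tending to zero changes $Q$ by $o(1)$ in $C^2$, and changes $W$ by $o(1)$ uniformly.*

**Lemma 5.2 (Sampling error)** *Suppose the design density lies between $ce^{-C|x|^2}$ and $Ce^{-c|x|^2}$. With $V=(U-u)/h$, suppose also that ${\rm Var}_uV\ge c$ and $E_u(V^2+|X|^2+Y^2)\le Ce^{C|u|}$ for all $\theta$, $u$ and $0<h\le1$.*

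*Then, with probability tending to one uniformly over such designs, the following hold for all $\theta$, all $j$ and all $n^{-1/4}\le h\le1$. First, $\hat\rho_j=1+o^*(1)$. Second, if $\hat\rho_j>0$, then*

$$h|\hat d_j-d_j|+h|\hat m_j-m_j|+|\hat\zeta_j-\zeta_j|+|\hat v_j-v_j|+\|\hat\Lambda_j-\Lambda_j\|\le\delta_n.$$

For the next lemma, put $R_\theta(x)=g(\theta_0^\top x)-g_\theta(\theta^\top x)$ and $\Psi(y)=y^3e^{-y^2/3}$.

**Lemma 5.3 (Narrow components)** *Let $P$ be a normal mixture and $\epsilon>0$. Let $x_i,b_i\in\mathbb R^p$ and $\lambda_i>0$ for $i\le N$.*

*(a) Some $\epsilon$-extension of $P$ adds to $W$, up to a uniform error $\epsilon$, the matrix*

$$\sum_i\lambda_i\frac{R_\theta(x_i)^2}{f_\theta(\theta^\top x_i)}\,\Omega_\theta(\theta^\top x_i).$$

*(b) Some $\epsilon$-extension of $P$ changes $W$ and $D$ by at most $\epsilon$ and adds to $M$, up to a uniform error $\epsilon$, the vector*

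$$\sum_i\lambda_i\Psi(\theta^\top b_i)\frac{R_\theta(x_i)^2}{f_\theta(\theta^\top x_i)^2}\{\Pi x_i-\mu_\theta(\theta^\top x_i)\}.$$

Now let $a\ne\pm\theta_0$ be a unit vector, and let $H$ be positive semidefinite with null space $[a]$. Choose $b\perp\theta_0$ with $a^\top b=1$, and set

$$\Sigma=H+bb^\top,\qquad q(\theta)=\frac{(\theta^\top b)^2}{\theta^\top\Sigma\theta},\qquad\Sigma_\theta=\Sigma-\frac{\Sigma\theta\theta^\top\Sigma}{\theta^\top\Sigma\theta}.\tag{9}$$

Then $\Sigma$ is positive definite, $\Sigma_a=H$ and $q(\theta_0)=0$. Also $q\le1$, with equality only at $\pm a$.

**Lemma 5.4 (Localization)** *Let $P$ be a normal mixture, $0<q_1<q_2<1$ and $\epsilon>0$. Some $\epsilon$-extension of $P$ adds to $W$ the matrix $A(\theta)\Sigma_\theta$, up to an error of norm at most $\epsilon\{1+A(\theta)\}$. Here $A\ge0$, $A=0$ where $q<q_1$, and $A\ge1/\epsilon$ where $q\ge q_2$.*

For the last lemma, write $\theta_0=\kappa\theta+t$ with $\kappa>0$ and $t\perp\theta$. Put $g_j'=g'(\theta_0^\top X_j)$, $\Omega_j=\Omega_{\theta_0}(\theta_0^\top X_j)$ and $\nu_j=E(X_j|\theta_0^\top X_j)-X_j$. Let $B_j={\rm Cov}_u(Z,U)/{\rm Var}_uU$ at $u=U_j$.

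**Lemma 5.5 (Local moments)** *Designs in $\mathcal F_s$ satisfy the hypotheses of Lemma 5.2 uniformly. Suppose further that $h\le\eta\to0$, $|t|\to0$, $|t|\eta/h=O(1)$, and*

$$|\ell(x+y\theta)-\ell(x)|\le C\eta(1+|y|/h)\quad\text{for all }x\in\mathbb R^p,\ y\in\mathbb R.\tag{10}$$

*Then $B_j=O(\eta/h)$, $m_j=O^*(\eta/h)$, $v_j=1+o^*(1)$, and*

$$\begin{gathered}d_j=g_j'(1+t^\top B_j)+o^*(1),\qquad2\Lambda_j=\Omega_j+\nu_j\nu_j^\top+o^*(1),\\ \zeta_j=g_j'\Omega_jt+o^*(|t|)+O^*(h^2).\end{gathered}$$

**Proof of Theorem 3.1** Let primes denote derivatives in $u$. Since $\partial_uK_h(U-u)=h^{-1}VK_h(U-u)$, we have

$$E_uV=h(\log f_{\theta,h})',\qquad{\rm Cov}_u(V,\phi(X))=h\{E_u\phi(X)\}',\qquad{\rm Var}_uV=1+h^2(\log f_{\theta,h})''.$$

Within a component in which $U$ has variance $\sigma^2$, the conditional variance of $V$ is $\sigma^2/(\sigma^2+h^2)$. Hence ${\rm Var}_uV\ge c$, and Lemma 5.2 applies.

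By these identities and Lemma 5.1, the quantities $d_j,\zeta_j,v_j,m_j,\Lambda_j$ are $O^*(1)$ and extend continuously to $h=0$. Their values at $h=0$, with all functions evaluated at $U_j$, are

$$g_\theta',\qquad\zeta_\theta,\qquad1,\qquad\mu_\theta'+(\log f_\theta)'(\mu_\theta-Z_j),\qquad\tfrac12\{\Omega_\theta+(\mu_\theta-Z_j)(\mu_\theta-Z_j)^\top\}.$$

Lemma 5.2 lets us remove the hats and the trimming from $(S_n,W_n,D_n,M_n)$ at a uniform cost $o_P(1)$. The remaining summands are continuous in $(\theta,h)$, which ranges over a compact set, and they have an integrable envelope. The uniform law of large numbers therefore applies.

The limit is continuous in $(\theta,h)$. At $h=0$ it equals $(S,W,D,M)$, as we see by conditioning on $U_j$. Comparing (3) with (4) completes the proof. Here the pseudo-inverse is continuous, because it is the ordinary inverse on $\theta^\perp$. ■

**Proof of Theorem 3.2** We regard $\mathcal K$ as a symmetric subset of the sphere. By (5), it does not contain $\pm\theta_0$. Let $S_0=-\frac12\nabla Q_0$. There is a unique representation

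$$F(\theta)=[\gamma_F(\theta)\theta+z(\theta)],\qquad z\perp\theta,\quad S_0^\top z=1.$$

The function $\gamma_F$ is continuous and even, and $z$ is continuous and odd. We first use $W$ to align $\Delta$ with $z$. We then use $M$ to set the coefficient of $\theta$.

*The direction of the step.* Let $H(\theta)$ be $S_0S_0^\top$ plus the orthogonal projection onto $\{\theta,z\}^\perp$. This matrix is continuous, even and positive semidefinite. Its null space is $[\theta]$, and $Hz=S_0$.

Fix $\epsilon_1>0$. For each $a\in\mathcal K$, form (9) with $H=H(a)$. Choose $q_1<1$ so that $\|\Sigma_\theta-H(\theta)\|<\epsilon_1$ on $\mathcal K\cap\{q\ge q_1\}$, and take $q_2\in(q_1,1)$. Finitely many of the sets $\{q>q_2\}$, say $N$ of them, cover $\mathcal K$.

Starting from $P_0$, apply Lemma 5.4 for each of these in turn, with accuracy $\epsilon_2$. Let $A$ be the sum of the $N$ resulting functions, and let $W_0$ be the matrix $W$ under $P_0$. On $\mathcal K$ we have $A\ge1/\epsilon_2$ and

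$$\|W/A-H\|\le\epsilon_1+\epsilon_2\big(\sup\|W_0\|+1+N\epsilon_2\big),\qquad|S-S_0|\le N\epsilon_2.$$

Choose $\epsilon_1$ small and then $\epsilon_2$ small. Then $2A\Delta=(W/A)^+S$ is as close as we wish to $H^+S_0=z$. Hence $\Delta/|\Delta|$ is uniformly close to $z/|z|$.

Fix the resulting mixture $P_1$. Under $P_1$, both $|\Delta|$ and $D$ are continuous and bounded away from zero on $\mathcal K$.

*The coefficient of $\theta$.* All quantities now refer to $P_1$. We want to add to $\Delta^\top M$ the continuous even function

$$\Gamma=D(1-\gamma_F|\Delta|/|z|)-\Delta^\top M.$$

For $x\in\mathbb R^p$, consider the continuous odd function

$$\Xi_x(\theta)=R_\theta(x)^2\,\Delta^\top\{x-\mu_\theta(\theta^\top x)\}\big/f_\theta(\theta^\top x)^2.$$

Fix $\theta\in\mathcal K$ and let $x$ range over $\theta^\perp$. Since $g$ is nonconstant and $\theta\ne\pm\theta_0$, the factor $R_\theta(x)$ is nonzero on a nonempty open set. The factor containing $\Delta$ is nonzero on a dense set. So $\Xi_x(\theta)\ne0$ for some $x$.

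By compactness, there are finitely many points $x_i$ with $\sum_i\Xi_{x_i}^2>0$ on $\mathcal K$. Thus $\Gamma=\sum_i\Gamma_i\Xi_{x_i}$, where the functions $\Gamma_i=\Gamma\Xi_{x_i}/\sum_k\Xi_{x_k}^2$ are continuous and odd.

We claim that positive combinations of the functions $\Psi(\theta^\top b)$, $b\in\mathbb R^p$, approximate each $\Gamma_i$ uniformly. Since $\Psi$ is odd, these combinations form a linear space. Differentiating $\Psi(y\theta^\top b)$ at $y=0$ shows that its closure contains $(\theta^\top b)^{2k+1}$ for every $k\ge1$. These powers span the homogeneous polynomials of odd degree at least three. As $|\theta|=1$, they span all odd polynomials on the sphere. The claim follows from the Stone–Weierstrass theorem by taking odd parts.

Lemma 5.3(b) now gives an extension of $P_1$ that changes $S$, $W$ and $D$ arbitrarily little and adds $\Gamma$ to $\Delta^\top M$ with arbitrarily small error. For this extension, the vector in (4) is arbitrarily close to

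$$\frac{|\Delta|}{|z|}\Big(\gamma_F\theta+|z|\frac{\Delta}{|\Delta|}\Big).$$

We may therefore arrange that $T$ is within $\epsilon/2$ of $F$ on $\mathcal K$. Every extension could be taken arbitrarily small, so (6) holds after normalization. Theorem 3.1 completes the proof. ■

**Proof of Corollary 3.3** Let $\gamma_k$ be the coefficients of $g$ in the orthonormal Hermite basis, and put $\kappa=\theta^\top\theta_0$. Mehler's formula gives the standard expressions

$$Q_0=\sum_{k\ge1}\gamma_k^2(1-\kappa^{2k}),\qquad S_0=\Big(\sum_{k\ge1}k\gamma_k^2\kappa^{2k-1}\Big)(\theta_0-\kappa\theta).$$

The scalar factor in $S_0$ vanishes only at $\kappa=0$. For $a\ne0$, the quadratic form $(a^\top\theta_0)|\theta|^2-(\theta_0^\top\theta)(a^\top\theta)$ is not identically zero. Hence $\{\theta:S_0(\theta)^\top a=0\}$ is a null set for every $a\ne0$.

(a) Approximate $F$ within $\epsilon/2$ by a measurable map with finitely many values. From each level set remove the corresponding null set. Choose compact subsets of what remains, with total measure above $1-\epsilon$. Apply Theorem 3.2 on their union.

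(b) By Fubini's theorem, we can move the $a_i$ by less than $\epsilon/2$ so that they are distinct and $S_0(a_i)^\top a_{i+1}\ne0$ for all $i$. Take disjoint caps $B_i$ around them, with a common radius below $\epsilon/2$ and total measure below $\epsilon/2$, such that $S_0^\top a_{i+1}\ne0$ on $B_i$. Take also a compact set $B_0$, disjoint from these caps and of measure above $1-\epsilon$, on which $S_0^\top a_1\ne0$.

Put $F=a_{i+1}$ on $B_i$ for $0\le i\le N$. Apply Theorem 3.2 with accuracy smaller than the radius. Every orbit that starts in $B_0$ then visits $B_1,\dots,B_N$ cyclically.

(c) Choose small disjoint caps $\mathcal B_0,\mathcal B_1$ such that $S_0(\theta)^\top\theta'\ne0$ whenever $\theta$ lies in one and $\theta'$ in the other. Place $N$ disjoint caps $B_{k,i}$ in the interior of $\mathcal B_k$. Let $F$ map each $B_{k,i}$ homeomorphically onto $\mathcal B_{1-k}$, and apply Theorem 3.2.

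In a chart, each branch of $\hat T_h\circ F^{-1}$ is a continuous map on a ball and is close to the identity. Apply Brouwer's theorem to $x\mapsto y+x-\hat T_hF^{-1}(x)$. It shows that the image contains every $y$ not too near the boundary. Hence $\hat T_h(B_{k,i})$ contains every $B_{1-k,i'}$. All finite itineraries therefore occur, and compactness gives the infinite ones.

Finally, for $g(u)=u$ we have $Q_0=1-\kappa^2$. If $Q$ is close to $Q_0$ in $C^2$, its stationary points lie near $\kappa=0$ or near $\pm\theta_0$. Near $\kappa=0$ its Hessian has a negative eigenvalue. Near $\pm\theta_0$ it is strictly convex along geodesics, and $Q(\theta_0)=0$. So $[\theta_0]$ is its only local minimizer. ■

**Proof of Theorem 3.4** (a) Condition (10) holds with $\eta=h^s$, and $|t|\eta/h\le\epsilon_n$. Put $W_*=E(g_j'^2\Omega_j)$. Uniformly over $\mathcal F_s$, this matrix is positive definite on $\theta_0^\perp$ and $Eg_j'^2\ge c$. Lemmas 5.2 and 5.5 and Chebyshev's inequality give

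$$\begin{gathered}D_n=Eg_j'^2+o_P(1),\qquad W_n=W_*+o_P(1),\qquad M_n=O_P(h^{s-1}),\\S_n=W_*t+o_P(|t|)+O_P(h^2+\delta_n).\end{gathered}$$

These hold simultaneously in $(\theta,h)$, because $g_j'$, $\Omega_j$ and $\nu_j$ do not depend on $(\theta,h)$. By (3),

$$\Delta_n=t/2+o_P(|t|)+O_P(h^2+\delta_n),\qquad M_n^\top\Delta_n=o_P(1).$$

Since $\theta_0-\theta=t+O(|t|^2)$, the assertion follows.

(b) The quantity $J$ in (7) tends to $-\infty$ along (8). It tends to $+\infty$ along $\chi(y)=k\cos y$ as $k\to\infty$. By continuity along segments, some trigonometric polynomial $\chi$ of mean zero has $J=1/(1-\lambda)$.

Solving frequency by frequency, choose a trigonometric polynomial $\omega$ such that $e^{-1/2}E\omega'(y+\xi)=\chi(y)$ for standard normal $\xi$. Put $\iota=t/|t|$ and $\eta=h/|t|$, and define

$$\ell(x)=1+\eta\,\omega(\theta^\top x/h)\sin(\iota^\top x).$$

This integrates to one against $N(0,I)$ and satisfies (10). Its Hölder constant is at most $C\eta h^{-s}\le2C/A$, and $\eta\to0$. So the design lies in $\mathcal F_s$ for large $A$ and $n$.

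The variable $U$ is exactly standard normal, and $E(Z|U)=\eta e^{-1/2}\omega(U/h)\iota$. Under $E_u$, the variable $U$ is normal with mean $\bar u=u/(1+h^2)$ and variance $h^2/(1+h^2)$. Let $\chi_j=\chi(\bar u/h)$ at $u=U_j$. Gaussian integration by parts gives $|t|B_j=\chi_j\iota+o(1)$. Moreover,

$$m_j=B_j{\rm Var}_uV-\bar u(E_uZ-Z_j),$$

so $|t|m_j=\chi_j\iota+o^*(1)$.

Since $\ell\to1$ uniformly and $\theta\to\theta_0$, we may replace $g_j'$, $\Omega_j$ and $\nu_j$ in Lemma 5.5 by $g'(U_j)$, $\Pi$ and $-Z_j$. Let $I_g=\int g'^2\varphi$. Lemma 5.2, Chebyshev's inequality and the Riemann–Lebesgue lemma give

$$\big(D_n,\ W_n,\ S_n/|t|,\ |t|M_n\big)=I_g\big(\beta_2,\ \beta_2\Pi,\ \iota,\ (\beta_3-\beta_2)\iota\big)+o_P(1).$$

Here we used $h^2+\delta_n=o(|t|)$. Also $hM_n=o_P(1)$. Thus in (3), $\Delta_n=t/(2\beta_2)+o_P(|t|)$, and the coefficient of $\theta$ converges in probability to

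$$1-\frac{\beta_3-\beta_2}{2\beta_2^2}=\frac J{2\beta_2}\ne0.$$

Hence $\hat T_h(\theta)=\theta+t/J+o_P(|t|)$. This proves (7) and the assertion. ■

## 6 Proofs of the Lemmas

**Proof of Lemma 5.1** Let $X^{(k)}$ have the law of the $k$th component, with covariance $\Sigma^{(k)}$ and weight $w_k$. Let $\varphi_k$ be the density of $\theta^\top X^{(k)}+h\xi$, where $\xi$ is an independent standard normal variable. Then $E_u\phi(X)=\sum_k\pi_k\phi_k$, where

$$\pi_k=\frac{w_k\varphi_k(u)}{\sum_lw_l\varphi_l(u)},\qquad\phi_k=E\,\phi\Big(X^{(k)}+\Sigma^{(k)}\theta\,\frac{u-\theta^\top X^{(k)}-h\xi}{\theta^\top\Sigma^{(k)}\theta+h^2}\Big).$$

The bounds for $\phi_k$ follow by differentiating under the expectation. For any first derivative $\partial$,

$$\partial\log f_{\theta,h}=\sum_l\pi_l\,\partial\log\varphi_l,\qquad\partial\pi_k=\pi_k(\partial\log\varphi_k-\partial\log f_{\theta,h}).$$

The derivatives of $\log\varphi_k$ are polynomially bounded in $u$, and $0\le\pi_k\le1$. This gives bounds that do not involve the weights.

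Write $G(x)=g(\theta_0^\top x)$, so that

$$Q=\int G^2\,dP-\int g_\theta^2f_\theta\,du.\tag{11}$$

For bounded weights, the integrands of $S,W,D,M$ are dominated by $Ce^{-cu^2}$. So are $g_\theta^2f_\theta$ and its first two derivatives in $\theta$. Dominated convergence gives the assertions on continuity and smoothness.

Finally, $Q(\theta')\le E\{G(X)-g_\theta(\theta'^\top X)\}^2$, with equality at $\theta'=\theta$. The gradients of the two sides therefore agree at $\theta$. This gives $\nabla Q=-2E[\{G(X)-g_\theta(U)\}g_\theta'(U)Z]=-2S$. ■

**Proof of Lemma 5.2** Let $\phi$ be a monomial of degree at most two in $(V,X,Y)$, and consider the sample mean of $K_h(U-u)\phi$. Truncate to $|X|+|\varepsilon|\le C\sqrt{\log n}$. For large $C$, this affects no observation with probability tending to one, and it changes the expectation by $O(1/n)$.

After truncation, $|X|+|Y|\le n^{o(1)}$. The summands and their variances are then at most $n^{o(1)}/h$. They are Lipschitz in $(\theta,u,h)$ with a constant polynomial in $n$. Bernstein's inequality on a grid of polynomial size shows that, with probability tending to one, all deviations from the mean are at most $n^{0.01}(nh)^{-1/2}$. This holds for all $\theta$, all $|u|\le C\sqrt{\log n}$ and all $n^{-1/4}\le h\le1$.

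Since $f_{\theta,h}(u)\ge ce^{-Cu^2}$, it follows that $\hat\rho_j=1$ when $|X_j|\le c\sqrt{\log n}$, for small $c$. Thus $1-\hat\rho_j\le\exp(|X_j|-c\sqrt{\log n})$, which is the first assertion.

If $\hat\rho_j>0$, the estimated density at $U_j$ is at least $c_0n^{-1/20}$. Hence

$$|\hat E_j\phi-E_{U_j}\phi|\le n^{-0.44+o(1)}h^{-1/2}.$$

Each of $hd_j,hm_j,\zeta_j,v_j,\Lambda_j$ is a fixed polynomial in these moments, $\theta$, $Z_j$ and $1/{\rm Var}_uV$. All these arguments are at most $n^{o(1)}$ in size. The second assertion follows. ■

**Proof of Lemma 5.3** First take a single point $x_0$. Let $\xi$ be a random vector whose law is a fixed normal mixture, and let $\psi_\theta$ be the density of $\theta^\top\xi$. Add to $P$ the law of $x_0+r\xi$ with weight $w$, where $r\to0$ and $\eta=w/r\to0$.

Put $u_0=\theta^\top x_0$ and substitute $u=u_0+ry$. The new density of $U$ is $f_\theta(u)+\eta\psi_\theta(y)$. For $\phi$ as in Lemma 5.1, let $\phi_\theta(u)$ be its conditional mean under $P$. The new conditional mean is $\phi_\theta(u)+\eta\Phi_r(\theta,y)$, where

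$$\Phi_r(\theta,y)=\frac{\psi_\theta(y)}{f_\theta(u)+\eta\psi_\theta(y)}\Big[E\{\phi(x_0+r\xi)\mid\theta^\top\xi=y\}-\phi_\theta(u)\Big].$$

We have $1/f_\theta(u_0+ry)\le Ce^{Cr^2y^2}$. By Lemma 5.1, for small $r$ the function $\Phi_r$ and its first two derivatives in $(\theta,y)$ are therefore bounded by $Ce^{-cy^2}$. Uniformly in $\theta$ and locally uniformly in $y$,

$$\partial_y\Phi_r\to\psi_\theta'(y)\,\{\phi(x_0)-\phi_\theta(u_0)\}/f_\theta(u_0).$$

The slope of the conditional mean increases by $(\eta/r)\partial_y\Phi_r$. Insert this for $\phi=G$ and for the coordinates of $x$, expand the products, and use $du=r\,dy$. Uniformly in $\theta$, the functionals change by the following amounts:

$$\begin{aligned}W:&\quad\frac{w^2}{r^3}\Big\{\frac{R_\theta(x_0)^2\,\Omega_\theta(u_0)}{f_\theta(u_0)}\int\psi_\theta'^2+o(1)\Big\}+O(\eta),\\D:&\quad O(w^2/r^3+\eta),\\M:&\quad\frac{w^3}{r^5}\Big\{\frac{R_\theta(x_0)^2\{\Pi x_0-\mu_\theta(u_0)\}}{f_\theta(u_0)^2}\int\psi_\theta'^3+o(1)\Big\}+O(w^2/r^3+\eta).\end{aligned}$$

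In (11), the first term changes by a constant of size $O(w)$. The second integral changes by

$$r\int\{(g_\theta+\eta\Phi_r)^2(f_\theta+\eta\psi_\theta)-g_\theta^2f_\theta\}\,dy,$$

where $\phi=G$. Differentiating in $\theta$ at fixed $y$ shows that this is $O(w)$ in $C^2$.

For (a), take $\xi\sim N(0,I)$ and let $w$ be the appropriate constant times $r^{3/2}$.

For (b), take $\xi\sim\frac23N(0,I)+\frac13N(b,I)$. Completing the square gives

$$\int\varphi'(y)^2\varphi'(y-a)\,dy=\frac{\Psi(a)}{27\sqrt3\,\pi},\qquad\text{so that}\qquad\int\psi_\theta'^3=\frac29\cdot\frac{\Psi(\theta^\top b)}{27\sqrt3\,\pi}.$$

Let $w$ be the appropriate constant times $r^{5/3}$. Then $w^2/r^3\to0$, so $W$ and $D$ are unchanged in the limit.

For several points, add the components one at a time. Each addition changes $f_\theta,g_\theta,\mu_\theta,\Omega_\theta$ by $O(\eta)$, uniformly on bounded sets. It therefore changes the limiting contributions of the remaining points by $o(1)$. Choosing the radii successively small proves the lemma. ■

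**Proof of Lemma 5.4** Choose $\sigma$ so large that $\sigma^2\Sigma$ exceeds twice the covariance matrix of every component of $P$. Add $N(0,\sigma^2\Sigma)$ with a small positive weight. By Lemma 5.1, this can be an $\epsilon/2$-extension that changes $W$ by at most $\epsilon/3$. Fix the resulting mixture.

The new component dominates the tails of every projection. Uniformly in $\theta$,

$$f_\theta(u)\asymp\exp\Big(-\frac{u^2}{2\sigma^2\theta^\top\Sigma\theta}\Big),\qquad\Omega_\theta(u)\to\sigma^2\Sigma_\theta\ \text{ as }|u|\to\infty.\tag{12}$$

Consider points $x=kb+y$, where $k\to\infty$ and $y$ lies in a fixed ball $\mathcal B$. By (12) and Lemma 5.1,

$$1/f_\theta(\theta^\top x)=\exp\{k^2q(\theta)/(2\sigma^2)+O(k)\},$$

while $R_\theta(x)$, its gradient in $y$, and $\Omega_\theta(\theta^\top x)$ are at most $e^{Ck}$ in norm.

We next ensure that $R_\theta$ is not small at all of the points used. Choose $u_1,u_2$ with $g(u_1)-g(u_2)=4c_1>0$. The compact set $\{q\ge q_2\}$ does not contain $\pm\theta_0$. For $\theta$ in this set, the vectors $y_i=u_i\Pi\theta_0/|\Pi\theta_0|^2$ are bounded, and we take $\mathcal B$ to contain them all. They satisfy $\theta^\top y_i=0$ and $\theta_0^\top y_i=u_i$. Since $b\perp\theta_0$,

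$$R_\theta(kb+y_1)-R_\theta(kb+y_2)=4c_1.$$

The gradient bound now gives a net $\mathcal Y_k\subset\mathcal B$ with at most $e^{Ck}$ points such that $\max_{y\in\mathcal Y_k}|R_\theta(kb+y)|\ge c_1$ whenever $q(\theta)\ge q_2$.

Apply Lemma 5.3(a), with accuracy $\epsilon/3$, to the points $kb+y$, $y\in\mathcal Y_k$. Give each the coefficient $\lambda=\exp\{-k^2(q_1+q_2)/(4\sigma^2)\}$. Up to that accuracy, the added matrix is

$$\sum_y\alpha_y(\theta)\,\Omega_\theta\{\theta^\top(kb+y)\},\qquad\alpha_y=\lambda R_\theta(kb+y)^2/f_\theta\{\theta^\top(kb+y)\}.$$

On $\{q<q_1\}$, its norm is at most $e^{-ck^2+Ck}$. On $\{q\ge q_1\}$, $|\theta^\top b|$ is bounded below, so by (12) every $\Omega_\theta$ in the sum is $\sigma^2\Sigma_\theta+o(1)$. On $\{q\ge q_2\}$, we have $\sum_y\alpha_y\ge e^{ck^2-Ck}$. For large $k$, the lemma therefore holds with $A=\sigma^2\,1\{q\ge q_1\}\sum_y\alpha_y$. ■

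**Proof of Lemma 5.5** Put $\bar u=u/(1+h^2)$ and $\bar h=h/\sqrt{1+h^2}$, and write $U=\bar u+\bar h\xi$. Then $V=(\bar h/h)\xi-h\bar u$. Under $E_u$, the pair $(\xi,Z)$ has a density proportional to $\ell\{(\bar u+\bar h\xi)\theta+Z\}$ with respect to the standard normal law. This density lies between $L^{-2}$ and $L^2$, which gives the hypotheses of Lemma 5.2.

Compare this law with the one whose density is proportional to $\ell(\bar u\theta+Z)$. Under the latter, $\xi$ is standard normal and independent of $Z$. By (10), the two densities differ by at most $C\eta(1+|\xi|)$. Writing $\|\cdot\|_2$ for the standard normal $L^2$ norm, we obtain

$$E_u\xi=O(\eta),\qquad{\rm Var}_u\xi=1+O(\eta),\qquad|{\rm Cov}_u(\xi,\phi(Z))|\le C\eta\|\phi\|_2.\tag{13}$$

The assertions on $B_j$ and $v_j$ follow. So does the one on $m_j=B_j{\rm Var}_uV+h^{-1}E_uV\,(E_uZ-Z_j)$.

Now take $u=U_j$. A rotation within $O(|t|)$ of the identity carries $\theta$ to $\theta_0$, and $|\bar u-\theta_0^\top X_j|\le C(|t|+h^2)|X_j|$. Hölder continuity of $\ell$ therefore gives

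$${\rm Var}_uZ=\Omega_j+o^*(1),\qquad E_uZ-Z_j=\nu_j+o^*(1).$$

This proves the expansion of $\Lambda_j$.

By Taylor's formula and (A1),

$$g(\kappa U+t^\top Z)=g(\kappa\bar u)+g'(\kappa\bar u)(\kappa\bar h\xi+t^\top Z)+G_1(Z)+G_2(\xi,Z),$$

where $\|G_1\|_2=O^*(|t|^2)$ and $\|G_2\|_2=O^*(h^2+h|t|)$. Regressing on $U$ and using (13), we find

$$d_j=g'(\kappa\bar u)(\kappa+t^\top B_j)+O^*(|t|^2\eta/h+h+|t|).$$

Finally, $\zeta_j={\rm Cov}_u(Z-B_jU,Y)$, and $Z-B_jU$ is uncorrelated with $\xi$. Hence

$$\zeta_j=g'(\kappa\bar u)\{{\rm Var}_uZ+O(\eta^2)\}t+O^*(|t|^2+h|t|+h^2).$$

Since $g'(\kappa\bar u)=g_j'+o^*(1)$, these are the stated expansions. ■
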